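\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\oc}{OC}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\MM}{\mathbb M}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{requirement}{Requirement}

\title{First Order Generative Adversarial Networks\\ via Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A GAN generator follows the gradient of a critic, which need not be the gradient of the divergence being minimized. The main theorem of Seward, Unterthiner, Bergmann, Jetchev and Hochreiter states that their First Order GAN has optimal critics and meets four requirements designed to reconcile the two. We show that one clause of this theorem is false: the divergence is not weaker than the Wasserstein distance. We give a short proof of the other clauses, based on one orthogonal projection and Pythagoras' theorem. The approximate identity in the theorem receives an explicit error bound, which vanishes in the asserted case of equality. We also determine the target distributions for which the false clause does hold.
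\end{abstract}

\section{Introduction}

Training a generative adversarial network \cite{goodfellow} can be viewed as minimizing a divergence $\tau(\PP\Vert\QQ_\theta)$ between a target $\PP$ and a generated distribution $\QQ_\theta$. The divergence is a supremum over critics, and $\theta$ is moved along $\nabla_\theta\E_{\QQ_\theta}[f^*]$ for an optimal critic $f^*$. When the objective contains a penalty, as in the WGAN-GP \cite{gulrajani}, this update ignores the way the penalty depends on $\theta$.

Seward et al.\ \cite{seward} introduced a divergence $\tau_F$ to address this problem. Their main result, \cite[Theorem 2]{seward}, says that optimal critics exist and, informally, that
\begin{enumerate}
\item[A.] $\tau_F$ is minimized only at the target, and approaches its minimum whenever the Wasserstein distance tends to zero,
\item[B.] the critic can be trained without constraints,
\item[C.] all optimal critics give the same update,
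\item[D.] the gradient of the penalty is approximately a multiple of the update, and exactly so if the critic has constant slope between generated and real points.
\end{enumerate}

Is there a short proof? The theorem cannot be proved exactly as printed, because \emph{the second half of A is false}. If $\PP$ is uniform on the unit sphere in $\RR^3$ and $\QQ_\theta$ is uniform on the concentric sphere of radius $\theta<1$, then $\tau_F(\PP\Vert\QQ_\theta)$ does not depend on $\theta$ at all.

The rest does have a short proof, under the original assumptions. Completing a square turns the search for a critic into a least squares problem. Its solution is automatically smooth and pays no gradient penalty, and Pythagoras' theorem describes all other optimal critics. Pythagoras' theorem in $\RR^n$ then gives C. The product rule and the law of cosines give D, with an error bound in place of the word ``approximately''.

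Section \ref{S:notation} fixes the setting, and Section \ref{S:related} recalls the requirements and earlier work. Section \ref{S:main} states the corrected theorem. Section \ref{S:wasserstein} gives the counterexample and the exact range of validity of the failing clause. Appendix \ref{S:proof} proves the corrected theorem and does not depend on the other appendices.

\section{Notation, Divergences and Assumptions}\label{S:notation}

All distributions are compactly supported probability measures on $X\subseteq\RR^n$. A critic is an element of $C^1(X)$, that is, a function continuously differentiable on a neighborhood of $X$. We write $\E_x$, $\E_y$ and $\E$ for integration over $x\sim\PP$, over an independent $y\sim\QQ$, and over all variables. Fix $\lambda,\mu>0$ and put $c=1/(2\lambda)$. We use the following functions of $(x,y)$:
\[
d=\Vert x-y\Vert,\qquad u=\frac{x-y}{d},\qquad \Delta f=f(x)-f(y),\qquad s_f=\frac{\Delta f}{d}.
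\]

\begin{definition}[The Divergences of \cite{seward}]
For a critic $f$ let
\[
V_f(y)=\frac{\E_x[s_fu/d]}{\E_x[1/d]},\qquad
G_f(y)=\big(\Vert\nabla f(y)\Vert-\Vert V_f(y)\Vert\big)^2,\qquad
r_f=\lambda s_f\Delta f+\mu G_f,
\]
and
\[
\tau_P(\PP\Vert\QQ;f)=\E[\Delta f-\lambda s_f\Delta f],\qquad
\tau_F(\PP\Vert\QQ;f)=\E[\Delta f-r_f].
\]
The suprema over $f$ are $\tau_P(\PP\Vert\QQ)$ and $\tau_F(\PP\Vert\QQ)$. The critics attaining the second supremum form the set $\oc(\PP,\QQ)$.
\end{definition}

Thus $V_f(y)$ is a weighted average of the vectors $s_fu$. To cover overlapping supports we set $s_f=0$ where $d=0$, and $V_f(y)=0$ where $\E_x[1/d]=\infty$. The Wasserstein distance $\tau_W(\PP\Vert\QQ)$ is the supremum of $\E[\Delta f]$ over $1$-Lipschitz functions $f$.

\begin{assumption}[Regular Generator]\label{A:1}
For $\theta$ in an open set $\Theta\subseteq\RR^m$, $\QQ_\theta$ is the law of $g(\theta,z)$. Here $z$ is a bounded random vector, and $g$ is locally Lipschitz and differentiable in $\theta$.
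\end{assumption}

\begin{assumption}[Disjoint Supports]\label{A:2}
For each $\theta\in\Theta$, the compact sets $\supp\PP$ and $\supp\QQ_\theta$ are disjoint.
\end{assumption}

The critic is trained against the stretched distribution $\QQ'_\theta$ on $X$, which is the law of
\begin{equation}\label{E:ytheta}
y_\theta=(1-\alpha)g(\theta,z)+\alpha\tilde x,
\end{equation}
where $z$, $\tilde x\sim\PP$ and $\alpha\sim\mathcal U([0,\eps])$ are independent. Fix $\theta_0\in\Theta$, at which all $\theta$-derivatives will be taken, and write
\[
A=\supp\PP,\qquad B=\supp\QQ_{\theta_0},\qquad B'=\supp\QQ'_{\theta_0}.
\]
The set $B'\supseteq B$ is the union of the segments from $y$ to $y+\eps(\tilde x-y)$, for $y\in B$ and $\tilde x\in A$. We call such a segment a \emph{spoke}, with direction $u(\tilde x,y)$.

As in \cite{seward}, $\eps>0$ is small. We need only that $B'$ misses $A$, which is also used there and which holds once $\eps\diam(A\cup B)<\dist(A,B)$. Let $\rho>0$ and $D$ be the minimum and maximum of $d$ on $A\times B'$. Let $L$ be a Lipschitz constant for $g(\cdot,z)$ near $\theta_0$, uniform over the compact support of $z$.

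\section{Requirements and Related Work}\label{S:related}

The Wasserstein GAN \cite{arjovsky} was motivated by the fact that the original GAN divergence is constant on pairs with disjoint supports. Liu et al.\ \cite{liu} made such comparisons systematic. A divergence $\tau$ is \emph{strict} if $\tau(\PP\Vert\cdot)$ can attain its infimum only at $\PP$. It is \emph{weaker} than $\tau'$, and $\tau'$ is \emph{stronger}, if for each $\PP$ every minimizing sequence for $\tau'(\PP\Vert\cdot)$ is minimizing for $\tau(\PP\Vert\cdot)$. Building on this, Seward et al.\ pose four requirements, which we state for $\tau_F$.

\begin{requirement}\label{R:1}
The divergence is strict and weaker than $\tau_W$.
\end{requirement}

\begin{requirement}\label{R:2}
The parameters $\vartheta$ for which the network $f_\vartheta$ is an admissible critic form a convex set.
\end{requirement}

\begin{requirement}\label{R:3}
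The update $\nabla_\theta\E_{\QQ_\theta}[f^*]$ is well defined: it exists and is the same for all $f^*\in\oc(\PP,\QQ'_{\theta_0})$.
\end{requirement}

\begin{requirement}\label{R:4}
For some $\gamma\in\RR$, every optimal critic satisfies
\begin{equation}\label{E:req}
\nabla_\theta\E_{\PP\otimes\QQ_\theta}[r_{f^*}]\approx\gamma\nabla_\theta\E_{\QQ_\theta}[f^*].
\end{equation}
\end{requirement}

Theorem 2 of \cite{seward} asserts that $\oc(\PP,\QQ'_{\theta_0})\neq\emptyset$, that all four requirements hold, and that Eq.~\ref{E:req} is an equality if $s_{f^*}$ is constant on $A\times B'$. The symbol $\approx$ is not defined there. The proof discards a term on the grounds that $s_{f^*}$ should be nearly constant, and it is this term that we bound. The discussion of Eq.~\ref{E:req} in \cite[Section 4]{seward} presupposes that the derivatives exist. The equation is stated for $\QQ_\theta$ and argued for $\QQ'_\theta$, so we treat both.

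The argument in \cite{seward} is the only earlier one that we know of. From it we keep the optimality equations and their differentiation, the use of derivatives along $B'$, the product rule for the penalty, and the rescaling of a test critic to prove strictness. We replace its variational lemmas and Banach fixed point construction by a projection, and its Taylor expansion by an orthogonality relation. We do not need its appeal to the envelope theorem \cite{milgrom}.

Su \cite{su} studies the quadratic penalty of $\tau_P$ for critics of two variables, where the maximization is pointwise. Jolicoeur-Martineau \cite{jm} shows that other divergences built from independent pairs are stronger than $\tau_W$.

Our tools are classical. Projection onto sums of functions of one variable goes back to Hoeffding \cite{hoeffding}, and completing the square is standard in quadratically regularized transport \cite{nutz}. Up to a factor, $\tau_P$ is an effective resistance between measures, as studied on graphs in \cite{jp,rwc}, and Eq.~\ref{E:thomson} below is the easy half of Thomson's principle \cite{ds}. Appendix \ref{S:proof2} uses Newton's shell theorem and the weak maximum principle for potentials \cite{landkof}. We prove what we need of each.

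\section{First Order Update Rule}\label{S:main}

For $f^*\in\oc(\PP,\QQ'_{\theta_0})$, we measure the departure from constant slope by
\[
\delta=\max_{A\times B'}\Big|\frac{s_{f^*}}{c}-1\Big|,\qquad
\eta=\delta+\frac{5D}{\rho}\sqrt{\frac\delta\eps}.
\]
These numbers will turn out not to depend on the choice of $f^*$.

\begin{theorem}\label{T:main}
Under Assumptions \ref{A:1} and \ref{A:2}, the following hold for every $\theta_0\in\Theta$.
\begin{enumerate}
\item[(a)] $\oc(\PP,\QQ'_{\theta_0})$ contains a $C^\infty$ critic.
\item[(b)] $\tau_F$ is strict, and it is stronger than $\tau_W$.
\item[(c)] Requirements \ref{R:2} and \ref{R:3} hold.
\item[(d)] Requirement \ref{R:4} holds with $\gamma=-\frac12$ in the following sense. Let $f^*\in\oc(\PP,\QQ'_{\theta_0})$, and let $\MM_\theta$ be either of the families $\QQ_\theta$, $\QQ'_\theta$. Then
\begin{equation}\label{E:main}
\nabla_\theta\E_{\PP\otimes\MM_\theta}[r_{f^*}]=-\tfrac12\nabla_\theta\E_{\MM_\theta}[f^*]+R,
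\qquad\Vert R\Vert\le cL(1+\delta)\eta,
\end{equation}
whenever the left side exists. It does exist if $\nabla f^*$ is locally Lipschitz. If $s_{f^*}$ is constant on $A\times B'$, then $\eta=0$ and so $R=0$.
\item[(e)] $\tau_F(\PP\Vert\QQ'_\theta)$ is differentiable at $\theta_0$, and every $f^*\in\oc(\PP,\QQ'_{\theta_0})$ satisfies
\[
\Big\Vert\nabla_\theta\tau_F(\PP\Vert\QQ'_\theta)+\frac{2-\eps}{4}\nabla_\theta\E_{\QQ_\theta}[f^*]\Big\Vert\le cL(2+\delta)\eta.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
This occupies Appendix \ref{S:proof}.
\end{proof}

Parts (a)--(d) cover \cite[Theorem 2]{seward} apart from the words ``weaker than $\tau_W$''. Part (e) is the intended consequence for steepest descent, a quantitative form of \cite[Lemma 7]{seward}. Appendix \ref{S:examples} shows why (d) and (e) are qualified as they are. For a critic that is only $C^1$, the left side of Eq.~\ref{E:req} may not exist. When $\eta$ is not small, the update can point uphill.

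\section{Comparison With the Wasserstein Distance}\label{S:wasserstein}

We turn to the remaining clause. A uniformly charged sphere exerts no force inside itself, and $\tau_F$ inherits this defect.

\begin{theorem}\label{T:counter}
Let $\PP$ be uniform on the unit sphere in $X=\RR^3$, and let $g(\theta,z)=\theta z$ with $z\sim\PP$ and $\Theta=(0,1)$. Assumptions \ref{A:1} and \ref{A:2} hold, and $\tau_W(\PP\Vert\QQ_\theta)\le1-\theta$. Yet for all $\theta,\eps\in(0,1)$,
\[
\tau_F(\PP\Vert\QQ_\theta)=\tau_F(\PP\Vert\QQ'_\theta)=\frac1{4\lambda},
\]
and the update is zero. In particular, $\tau_F$ violates Requirement \ref{R:1}.
\end{theorem}
\begin{proof}
The computation is in Appendix \ref{S:proof2}.
\end{proof}

The violation does not depend on our conventions for overlapping supports. If a divergence that is constant along this family were weaker than $\tau_W$, that constant would be its infimum, and it would not be strict.

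The example applies equally to $\tau_P$, so it also contradicts Theorem 1 and Lemma 4 of \cite{seward}. The proof of that lemma replaces $\Delta f$ by an arbitrary function of two variables, and then transfers a Lipschitz bound from the maximizer of the relaxed problem to the optimal critic. This transfer fails: in the example, $\Delta f^*=c$ across a gap of width $1-\theta$.

What survives depends on the target. Call $\PP$ \emph{thin} if
\[
\iint_{S\times S}\frac{\PP(\mathrm dx)\,\PP(\mathrm dy)}{\Vert x-y\Vert}=\infty
\quad\text{for every Borel set $S$ with $\PP(S)>0$},
\]
where $1/0=\infty$. Every purely atomic distribution is thin, including the empirical distribution of a training set.

\begin{theorem}\label{T:thin}
If $\PP$ is thin, then $\tau_W(\PP\Vert\QQ_j)\to0$ implies $\tau_F(\PP\Vert\QQ_j)\to0$. If $\PP$ is not thin, then $\tau_F(\PP\Vert\QQ)$ is bounded away from zero over all $\QQ$ whose support misses that of $\PP$.
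\end{theorem}
\begin{proof}
Both halves are proved in Appendix \ref{S:proof2}.
\end{proof}

So Requirement \ref{R:1} holds in full at thin targets. At any other target it fails along every sequence that converges to the target and respects Assumption \ref{A:2}.

\appendix

\section{Proof of the Main Theorem}\label{S:proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Each part has its own lemma below.
\begin{itemize}
\item Part (a) is Lemma \ref{L:critics} with $\QQ=\QQ'_{\theta_0}$.
\item Part (b) follows from Lemma \ref{L:strict}, since $\tau_W$ is a metric.
\item In part (c), Requirement \ref{R:2} holds because every $C^1$ function is a critic, so every parameter of a $C^1$ network is admissible. Requirement \ref{R:3} is Lemma \ref{L:unique}.
\item Parts (d) and (e) are Lemmas \ref{L:penalty} and \ref{L:descent}.\qedhere
\end{itemize}
\end{proof}

Let $H\subseteq L^2(\PP\otimes\QQ)$ consist of the functions $a(x)-b(y)$ with $a\in L^2(\PP)$ and $b\in L^2(\QQ)$. This subspace is closed, being the set of fixed points of the bounded self-adjoint operator $\Pi h=\E_xh+\E_yh-\E h$. We will also use the elementary formula
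\begin{equation}\label{E:slope}
\nabla_ys_f=\frac{s_fu-\nabla f(y)}{d}.
\end{equation}

\begin{lemma}[optimal critics]\label{L:critics}
Suppose that $K=\supp\QQ$ is disjoint from $A$. There is $f_0\in C^\infty(\RR^n)$ with
\begin{equation}\label{E:normal}
\E_y[s_{f_0}]=c\ \text{ on }A,\qquad \E_x[s_{f_0}]=c\ \text{ on }K,\qquad \nabla f_0=V_{f_0}\ \text{ on }K.
\end{equation}
A critic $f$ lies in $\oc(\PP,\QQ)$ if and only if $f-f_0$ is constant on $A\cup K$ and $\Vert\nabla f\Vert=\Vert\nabla f_0\Vert$ on $K$. Moreover,
\[
\tau_F(\PP\Vert\QQ)=\tau_P(\PP\Vert\QQ)=\max_{h\in H}\E[h-\lambda h^2/d].
\]
\end{lemma}

\begin{proof}
On $A\times K$ the function $d$ lies between two positive constants. So $\Vert h\Vert_*^2=\E[h^2/d]$ defines an equivalent Hilbert norm on $L^2(\PP\otimes\QQ)$, and
\[
\E[h-\lambda h^2/d]=\lambda\Vert cd\Vert_*^2-\lambda\Vert h-cd\Vert_*^2.
\]
The maximum over $H$ is attained at the orthogonal projection $a(x)-b(y)$ of $cd$ in this norm. Orthogonality of $a-b-cd$ to the functions of $x$ alone, and to those of $y$ alone, says that almost surely
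\[
a(x)=\frac{\E_y[b(y)/d]+c}{\E_y[1/d]},\qquad b(y)=\frac{\E_x[a(x)/d]-c}{\E_x[1/d]}.
\]
The right sides are smooth off $K$ and off $A$ respectively, by differentiation under the integral. Using cutoff functions, choose $f_0\in C^\infty(\RR^n)$ equal to the first near $A$ and to the second near $K$. Then $f_0=a$ holds $\PP$-a.s.\ and $f_0=b$ holds $\QQ$-a.s. Hence $\E_y[s_{f_0}]=c$ near $A$ and $\E_x[s_{f_0}]=c$ near $K$. Differentiating the last identity with Eq.~\ref{E:slope} gives $\nabla f_0=V_{f_0}$ on $K$.

By Pythagoras' theorem, every critic $f$ satisfies
\[
\tau_F(\PP\Vert\QQ;f)=\tau_P(\PP\Vert\QQ;f_0)-\lambda\Vert\Delta f-\Delta f_0\Vert_*^2-\mu\E_y[G_f].
\]
Both subtracted terms vanish at $f_0$. This gives the value of the divergences, and shows that $f$ is optimal exactly when both terms vanish. By continuity, the first vanishes exactly when $f-f_0$ is constant on $A\cup K$. In that case $V_f=V_{f_0}=\nabla f_0$ on $K$, so the second vanishes exactly when $\Vert\nabla f\Vert=\Vert\nabla f_0\Vert$ on $K$.
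\end{proof}

\begin{lemma}[strictness]\label{L:strict}
We have $\tau_F(\PP\Vert\PP)=0$. For every $\QQ$, with $W=\tau_W(\PP\Vert\QQ)$,
\[
\tau_F(\PP\Vert\QQ)\ge\frac{W^2}{4(\lambda\diam A+\lambda W+\mu)}.
\]
\end{lemma}

\begin{proof}
If $\QQ=\PP$, then $\E[\Delta f]=0$ and $r_f\geq0$, so $f=0$ is optimal. For general $\QQ$, let $f$ be smooth and $1$-Lipschitz. Then $|s_f|$, $\Vert\nabla f\Vert$ and $\Vert V_f\Vert$ lie in $[0,1]$, so for $t\ge0$
\[
\tau_F(\PP\Vert\QQ;tf)\ge t\,\E[\Delta f]-t^2(\lambda\E[d]+\mu).
\]
By mollification, the supremum of $\E[\Delta f]$ over such $f$ is $W$. Now maximize over $t$ and use $\E[d]\le\diam A+\E_y[\dist(y,A)]\le\diam A+W$.
\end{proof}

For the rest of this section, $f_0$ is given by Lemma \ref{L:critics} for $\QQ'_{\theta_0}$, and $f^*$ is any element of $\oc(\PP,\QQ'_{\theta_0})$. Write $s=s_{f^*}$, which equals $s_{f_0}$ on $A\times B'$. Since $f^*-f_0$ is constant on each spoke,
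\begin{equation}\label{E:spoke}
\langle\nabla f^*,v\rangle=\langle\nabla f_0,v\rangle\quad\text{and}\quad\Vert\nabla f^*\Vert=\Vert\nabla f_0\Vert
\qquad\text{on a spoke with direction }v.
\end{equation}
We sample $\MM_\theta$ by Eq.~\ref{E:ytheta}, taking $\alpha=0$ when $\MM_\theta=\QQ_\theta$. Near $\theta_0$ we have $\Vert y_\theta-y_{\theta_0}\Vert\le L\Vert\theta-\theta_0\Vert$, so the Jacobian $J=\partial_\theta y_\theta|_{\theta_0}$ has operator norm at most $L$. By dominated convergence, any $\varphi$ that is $C^1$ near $B'$ satisfies
\begin{equation}\label{E:chain}
\nabla_\theta\E_{\MM_\theta}[\varphi]=\E[J^\top\nabla\varphi(y_{\theta_0})].
\end{equation}

\begin{lemma}[uniqueness of the update]\label{L:unique}
On $B$ we have $\nabla f^*=\nabla f_0$. Hence $\nabla_\theta\E_{\QQ_\theta}[f^*]$ exists and does not depend on $f^*$.
\end{lemma}

\begin{proof}
A point $y\in B$ lies on a spoke with direction $u(x,y)$ for every $x\in A$. By Eq.~\ref{E:spoke}, $\nabla f^*(y)-\nabla f_0(y)$ is orthogonal to all these directions. It is therefore orthogonal to $\nabla f_0(y)=V_{f_0}(y)$, which lies in their span. So at $y$,
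\[
\Vert\nabla f^*-\nabla f_0\Vert^2=\Vert\nabla f^*\Vert^2-\Vert\nabla f_0\Vert^2=0.
\]
Eq.~\ref{E:chain} gives the second statement.
\end{proof}

\begin{lemma}[gradient of the penalty]\label{L:penalty}
Theorem \ref{T:main}(d) holds with $R=\lambda\E[sJ^\top(su-\nabla f^*(y))]$, where $y=y_{\theta_0}$.
\end{lemma}

\begin{proof}
\textbf{The identity.} The product rule, Eq.~\ref{E:slope} and $\lambda\E_x[s]=\frac12$ give, on $B'$,
\[
\nabla_y\E_x[\lambda s\Delta f^*]=-\tfrac12\nabla f^*(y)+\lambda\E_x[s(su-\nabla f^*(y))].
\]
Thus Eq.~\ref{E:chain} yields
\begin{equation}\label{E:product}
\nabla_\theta\E_{\PP\otimes\MM_\theta}[\lambda s\Delta f^*]=-\tfrac12\nabla_\theta\E_{\MM_\theta}[f^*]+R.
\end{equation}
The remaining term $\E_{\MM_\theta}[G_{f^*}]$ is nonnegative and vanishes at $\theta_0$, so its gradient is zero if it exists. If $\nabla f^*$ is locally Lipschitz, then $\Vert\nabla f^*\Vert-\Vert V_{f^*}\Vert$ is Lipschitz near $B'$ and zero on $B'$. The term is then $O(\Vert\theta-\theta_0\Vert^2)$, so its gradient exists.

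\textbf{The bound.} Let $y$ lie on a spoke with direction $v$, pointing to $\tilde x\in A$. The farther endpoint of the spoke is $y_1=y+tv$, with $\eps\rho/2\le|t|\le D$. Fix $x\in A$ and write $d=d(x,y)$ and $d_1=d(x,y_1)$. In the identity
\[
\Delta f^*(x,y_1)-\Delta f^*(x,y)+\Delta f^*(\tilde x,y)-\Delta f^*(\tilde x,y_1)=0,
\]
each $\Delta f^*$ is within $c\delta D$ of $c$ times the corresponding distance. Since $d(\tilde x,y)-d(\tilde x,y_1)=t$, this gives $|d_1-d+t|\le4\delta D$. The law of cosines reads $d_1^2=(d-t)^2+td\Vert u-v\Vert^2$, so
\[
\Vert u-v\Vert^2=\frac{|d_1-d+t|\,|d_1+d-t|}{|t|\,d}\le\frac{24\,\delta D^2}{\eps\rho^2}.
\]
Hence $\Vert su-cv\Vert\le c\eta$ for all $x\in A$. The weighted average $\nabla f_0(y)$ of the vectors $su$ is then also within $c\eta$ of $cv$. By Eq.~\ref{E:spoke},
\begin{equation}\label{E:close}
\Vert\nabla f^*(y)-cv\Vert=\Vert\nabla f_0(y)-cv\Vert\le c\eta.
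\end{equation}
Therefore $\Vert R\Vert\le\lambda\cdot c(1+\delta)\cdot L\cdot2c\eta=cL(1+\delta)\eta$. Finally, if $s$ is constant on $A\times B'$, the constant is $c$ by Eq.~\ref{E:normal}, so $\delta=\eta=0$.
\end{proof}

This completes parts (a)--(d). For the supplement (e), note that $ws_f-\lambda s_f^2\le w^2/(4\lambda)$ for every real $w$. Let $w$ be a bounded random variable with conditional mean $1$ given $x$, and also given $y$. Then $\E[\Delta f]=\E[w\Delta f]$ for every critic, and so
\begin{equation}\label{E:thomson}
\tau_F(\PP\Vert\QQ;f)\le\tau_P(\PP\Vert\QQ;f)=\E[(ws_f-\lambda s_f^2)d]\le\frac{\E[w^2d]}{4\lambda}.
\end{equation}

\begin{lemma}[steepest descent]\label{L:descent}
Theorem \ref{T:main}(e) holds, and $\nabla_\theta\tau_F(\PP\Vert\QQ'_\theta)=-\lambda\E[s^2J^\top u]$.
\end{lemma}

\begin{proof}
Take $\MM_\theta=\QQ'_\theta$ and $w=s(x,y_{\theta_0})/c$. By Eq.~\ref{E:normal}, $w$ has conditional mean $1$ given $x$, and also given $(z,\tilde x,\alpha)$. For $\theta$ near $\theta_0$ the supports stay disjoint, so Lemma \ref{L:critics} and Eq.~\ref{E:thomson} give
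\[
\tau_P(\PP\Vert\QQ'_\theta;f^*)\le\tau_F(\PP\Vert\QQ'_\theta)\le\lambda\E[s(x,y_{\theta_0})^2d(x,y_\theta)].
\]
The outer functions are differentiable at $\theta_0$ and agree there. Hence the middle one is differentiable too, and all three have the same gradient. The right side gives the stated formula. The left side and Eq.~\ref{E:product} give $-\frac12\nabla_\theta\E_{\QQ'_\theta}[f^*]-R$.

The points $y_{\theta_0}$ and $g(\theta_0,z)$ share a spoke, so by Eq.~\ref{E:close} the values of $\nabla f^*$ at them differ by at most $2c\eta$. Since $J=(1-\alpha)\partial_\theta g$, Eq.~\ref{E:chain} shows that $\nabla_\theta\E_{\QQ'_\theta}[f^*]$ is within $2cL\eta$ of $(1-\eps/2)\nabla_\theta\E_{\QQ_\theta}[f^*]$. Together with the bound on $R$, this is (e).
\end{proof}

\section{Proof of the Wasserstein Comparisons}\label{S:proof2}

\begin{proof}[Proof of Theorem \ref{T:counter}]
The assumptions are immediate, and coupling $z$ with $\theta z$ bounds $\tau_W$. For $0<r=\Vert y\Vert<1$,
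\[
\E_x[1/d]=\frac12\int_{-1}^1\frac{\mathrm dt}{\sqrt{1+r^2-2rt}}=\frac{(1+r)-(1-r)}{2r}=1,
\]
and the value at $y=0$ is also $1$.

Let $\QQ$ be rotation invariant with support in the open unit ball, as $\QQ_\theta$ and $\QQ'_\theta$ are. Then $\E_y[1/d]$ is constant on the sphere, and the constant is $1$ by Fubini's theorem. Thus $(c-cd)/d$ has mean zero in each variable. In other words, the projection of $cd$ in the proof of Lemma \ref{L:critics} is the constant $c$. Hence
\[
\tau_F(\PP\Vert\QQ)=\tau_P(\PP\Vert\QQ)=c-\lambda c^2=\frac1{4\lambda},
\]
whereas $\tau_F(\PP\Vert\PP)=0$. On $\supp\QQ$ we have $\nabla f_0=V_{f_0}=c\,\E_x[u/d^2]=c\nabla_y\E_x[1/d]=0$. By Lemma \ref{L:critics}, every optimal critic has zero gradient there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:thin}]
\textbf{Thin targets.} For $\phi\in C_c^\infty(\RR^{2n})$ put $w_\QQ=1+\phi-\Pi\phi$, with $\Pi$ formed from $\PP\otimes\QQ$. This function has mean $1$ in each variable, so Eq.~\ref{E:thomson} applies to it.

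If $\tau_W(\PP\Vert\QQ_j)\to0$, then $w_{\QQ_j}\to w_\PP$ uniformly and $\E_{\PP\otimes\QQ_j}[d]$ stays bounded. The function $y\mapsto\E_x[w_\PP^2d]$ is Lipschitz, because $w_\PP$ is bounded, Lipschitz, and independent of $y$ for large $\Vert y\Vert$. Therefore
\[
\limsup_j\,4\lambda\,\tau_F(\PP\Vert\QQ_j)\le\E_{\PP\otimes\PP}[(1+\phi-\Pi\phi)^2d].
\]
It suffices to show that the infimum of the right side over $\phi$ is zero.

Suppose not. Then in $L^2(\PP\otimes\PP)$ the function $\sqrt d$ has positive distance from the subspace of all $(\phi-\Pi\phi)\sqrt d$. So some $\psi$ is orthogonal to that subspace and has $\E[\psi\sqrt d]=1$. Put $h=\psi\sqrt d$. As $\Pi$ is self-adjoint and the functions $\phi$ are dense, $h=\Pi h$. Thus $h=a(x)+b(y)$ with $\E_\PP[a+b]=1$, and the set $S=\{x:a(x)+b(x)\ge1\}$ has positive measure. Almost everywhere on $S\times S$,
\[
2\le h(x,y)+h(y,x)=\big(\psi(x,y)+\psi(y,x)\big)\sqrt d.
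\]
Since $\psi\in L^2$, this makes $1/d$ integrable on $S\times S$, contradicting thinness.

\textbf{Other targets.} Let $S$ have positive measure and finite double integral. Then $\E_x[1_S(x)/d]$ is finite for $\PP$-almost all $y\in S$. By inner regularity, there are a compact $T\subseteq S$ with $\PP(T)>0$ and an $M<\infty$ such that $\E_x[1_T(x)/d]\le M$ for all $y\in T$.

For arbitrary $y$, let $y^*$ be a nearest point of $T$. Every $x\in T$ has $\Vert x-y^*\Vert\le2\Vert x-y\Vert$, so $\E_x[1_T(x)/d]\le2M$ everywhere. If $\supp\QQ$ misses $A$, taking $h=t1_T(x)$ in Lemma \ref{L:critics} gives
\[
\tau_F(\PP\Vert\QQ)\ge\max_t\big(t\,\PP(T)-2\lambda Mt^2\big)=\frac{\PP(T)^2}{8\lambda M}.\qedhere
\]
\end{proof}

\section{Examples}\label{S:examples}

In both examples $X=\RR$ and $\QQ_\theta$ is the point mass at $\theta$.

\subsection{A Penalty Without a Derivative}

Let $\PP$ be the point mass at $0$, let $\Theta=(0,\infty)$ and $\theta_0=1$, and put
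\[
f(y)=-cy-\max(y-1,0)^{3/2}.
\]
On $B'=[1-\eps,1]$ we have $s_f=c$ and $G_f=0$, so this $C^1$ critic is optimal. However, $G_f(\theta)=\frac94\max(\theta-1,0)+o(|\theta-1|)$. Hence the left side of Eq.~\ref{E:req} does not exist.

\subsection{An Update That Points Uphill}

Let $\PP$ put mass $\frac13$ at $-1$ and mass $\frac23$ at $3$. Let $\Theta=(-1,3)$ and $\theta_0=0$, so that $B'=[-\eps,3\eps]$. By Eq.~\ref{E:normal}, on $B'$ we can write $s(-1,y)=c-2\sigma(y)$ and $s(3,y)=c+\sigma(y)$. Here $\sigma$ is continuous with mean zero, so it vanishes at some $\bar y\in B'$. The quantity
\[
f^*(3)-f^*(-1)=2c(1-y)+(5+y)\sigma(y)
\]
does not depend on $y$, so $\sigma(y)=2c(y-\bar y)/(5+y)=O(\eps)$.

As $\eps\to0$, Lemma \ref{L:unique} shows that the update $V_{f_0}(0)$ tends to
\[
c\,\frac{-1/3+2/9}{1/3+2/9}=-\frac c5.
\]
By Lemma \ref{L:descent}, the steepest descent direction $-\nabla_\theta\tau_F(\PP\Vert\QQ'_\theta)$ tends to $\lambda c^2(\frac23-\frac13)=c/6$. For all small $\eps$ the two have opposite signs.

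\end{document}
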